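# On the Uncomputability of the Limit of Multiplicative Updates for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative update of Lee and Seung is a standard method for non-negative matrix factorization (NMF). Its function values decrease and hence converge, and one would like to know how long it takes to come close to their limit. This paper shows that the question has no computable answer. For every $\epsilon\in(0,1)$ we construct one integer matrix, one rank and one number $f^*>0$ for which it is undecidable whether the error, from a given positive rational starting point, converges to $f^*$ or to at most $\epsilon f^*$. The construction works on open sets of starting points. Consequently, under uniform random initialization the expected error converges to an uncomputable number and obeys no computable rate. The proof runs a universal counter machine inside a vanishing rank-one component.

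## 1 Introduction

NMF (Paatero and Tapper, 1994; Lee and Seung, 1999) approximates a non-negative $n\times m$ matrix $V$ by a product of non-negative factors with inner dimension $r<\min(n,m)$. The standard formulation is

$$\min_{W\ge0,\,H\ge0}\ f(W,H)\equiv\tfrac12\|V-WH\|_F^2. \tag{1}$$

Lee and Seung (2001) gave a multiplicative update under which $f$ never increases. Lin (2007) stressed how little this says about where the iterates go. He traced the difficulty to entries and denominators that vanish in the limit, regarded the numerical evidence of Gonzalez and Zhang (2005) as inconclusive, and proved that the limit points of a modified update are stationary. Later work treats updates with a positive lower bound (Gillis and Glineur, 2012; Takahashi et al., 2018), local stability (Badeau et al., 2010), and convergence of the iterates of related Bregman methods (Chen et al., 2026).

These results are asymptotic. They do not tell a user whether an error curve that has become flat is near its limit or only on a plateau. We prove that for the original update no algorithm can tell, even when $V$ and $r$ are fixed. The limiting error cannot be approximated within any prescribed factor, there is no valid stopping rule for reaching it, and random initialization gives no computable rate. In contrast, the global minimum of (1) is computable by quantifier elimination (Tarski, 1951).

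Earlier negative results are of a different kind. Global NMF is NP-hard (Vavasis, 2009), even at rank two (Vandaele, 2026). Finding a KKT point of a box-constrained quadratic program is CLS-complete (Fearnley et al., 2024), and gradient descent may need exponential time to pass saddle points (Du et al., 2017). The closest work is that of Andrade et al. (2023). They proved that continuous-time replicator dynamics in general matrix games is Turing complete, and obtained bounded simulations for discrete multiplicative weights. Here the dynamics is discrete, has no step size to tune, and decreases a fixed quartic polynomial. We know of no earlier undecidability result for an NMF algorithm.

Several ingredients are classical. Computing with piecewise constant velocities is due to Asarin et al. (1995). Storing unbounded data in small real numbers is standard (e.g., Koiran et al., 1994), and erasing scratch values by reversing a computation is due to Bennett (1973). Our clock is inspired by the lengthening cycles of fictitious play (Shapley, 1964).

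Section 2 recalls the algorithm and explains the obstacles. Sections 3 and 4 show that a reduced update can simulate a counter machine. Section 5 embeds this update in (1) and proves the main results, Theorems 8 and 9. Section 6 concludes.

## 2 Multiplicative Update for (1) and Its Prediction Issues

Below, $\circ$ and the fractions act entrywise.

**Algorithm 1** Multiplicative update (Lee and Seung, 2001)

Given positive $W^1,H^1$, for $k=1,2,\ldots$

$$H^{k+1}=H^k\circ\frac{(W^k)^TV}{(W^k)^TW^kH^k},\qquad W^{k+1}=W^k\circ\frac{V(H^{k+1})^T}{W^kH^{k+1}(H^{k+1})^T}. \tag{2}$$

Our $V$ has no zero row or column, so all iterates are positive. Arithmetic is exact throughout. We call each of the two updates a *half-step*. It multiplies an entry $x$ by a ratio $q_x$ with denominator $d_x$, and $\partial f/\partial x=d_x(1-q_x)$. We use two properties.

1. If $X$ is the change of $H$ in a half-step, then $f$ decreases by exactly
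$$\sum_x x\,d_x(q_x-1)^2-\tfrac12\|WX\|_F^2. \tag{3}$$
Lee and Seung (2001, Lemma 2) showed that every real $r\times m$ matrix $X$ satisfies
$$\|WX\|_F^2\le\sum_{l,j}X_{lj}^2\,(W^TWH)_{lj}/H_{lj}. \tag{4}$$
Thus the decrease is at least
$$\tfrac12\sum_x x\,(\partial f/\partial x)^2/d_x. \tag{5}$$
The symmetric statements hold for $W$.

2. The update commutes with $(W,H)\mapsto(WD,D^{-1}H)$ for positive diagonal $D$. Also, replacing $(V,W^1,H^1)$ by $(\lambda V,\beta W^1,\beta H^1)$, with $\lambda,\beta>0$, replaces $(W^k,H^k)$ by $(\beta W^k,\lambda H^k/\beta)$ for $k\ge2$.

We will simulate a *counter machine* of the following form. Its state is a vector $c$ of non-negative integers. Let $\chi_l(c)=1$ if $c_l=0$ and $\chi_l(c)=0$ otherwise. One step is

$$c^{\nu+1}=c^\nu+D(\chi(c^\nu)),$$

where $D_l(\chi)\in\{-1,0,1\}$, and $D_l(\chi)\ge0$ if $\chi_l=1$. The machine *halts* from $c^0$ if $c^\nu_1=0$ for some $\nu$. Any register machine takes this form after adding one counter per instruction to mark the current instruction, and one counter that holds 1 until the halt instruction. By Minsky (1967), we can fix a machine for which halting from a given $c^0$ is undecidable.

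There are three obstacles to running it by Algorithm 1.

1. Since $f$ is monotone, an endless computation has to take place in quantities that tend to zero.
2. Entries of $W$ and $H$ act on each other symmetrically, while a program needs directed and sequential actions.
3. A positive starting point has no zeros, so unwanted interactions are always present. Their effect must be summable over all iterations.

## 3 A Reduced Update and a Clock

Let $w$ be the last column of $W$ and $h^T$ the last row of $H$. Suppose that they are tiny, and concentrated on a block where $V$ equals $A$ and $WH$ is nearly a fixed 0/1 matrix $B$. Then (2) is nearly

$$h\leftarrow h\circ\frac{A^Tw}{B^Tw},\qquad w\leftarrow w\circ\frac{Ah}{Bh}.$$

We study this iteration in logarithmic coordinates.

A *network* is a finite bipartite graph with sides $I,J$ and a real *speed* $s_{vv'}=s_{v'v}$ on each edge. Fix $\rho>1$. An *orbit* starting at an integer time $T$ consists of positions $p_v(t)$, $t=T,T+1,\ldots$, satisfying

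$$p_v(t+1)=p_v(t)+\log_\rho\frac{\sum_{v'\sim v}\rho^{\,s_{vv'}+p_{v'}}}{\sum_{v'\sim v}\rho^{\,p_{v'}}}+\zeta_v(t),\qquad\sum_t|\zeta_v(t)|\le1. \tag{6}$$

Here $p_{v'}$ is taken at time $t$ if $v\in J$, and at time $t+1$ if $v\in I$. We prescribe *initial slopes* $\pi_v$ and always assume $|p_v(T)-T\pi_v|\le1$. The logarithm in (6) lies between the smallest and largest speed at $v$, so

$$t\min_{v'\sim v}\min(\pi_v,s_{vv'})-2\le p_v(t)\le t\max_{v'\sim v}\max(\pi_v,s_{vv'})+2. \tag{7}$$

Roughly, a node moves at the speed of the edge to its highest neighbor, which we call its *leader*. Lemma 1 in Appendix A bounds the error in this description. We designate some neighbors of a node as its *inputs*. A neighbor is *remote* if, at each time $t$ considered, it is at least $t$ below the leader.

In this section and the next, $T$ is large. Constants in $O(\cdot)$ may depend on the network and $\rho$, but not on $T$, the orbit, $c^0$ or the cycle number $\nu$. The one-step lag in (6) changes positions by $O(1)$ and is absorbed in these terms.

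We first build an oscillator whose period grows by a factor 100 in each cycle. It has nodes $x\in I$ and $y,z\in J$. Each also has a *reference* node as an input, which moves along a prescribed line. Put

$$G=\frac{0.99\cdot10201}{2970-4990/9}=4.18\ldots,\qquad\gamma=\frac{20}{G-3}.$$

Both numbers are rational. The edges $xy$ and $xz$ have speeds $10$ and $-10$. The references are as follows.

| Node | Line of its reference | Speed of the edge to it |
|---|---|---|
| $x$ | $(10+2\gamma)t$ | $0$ |
| $y$ | $0$ | $10+4\gamma$ |
| $z$ | $t$ | $10+3\gamma$ |

Consider the ideal motion in continuous time, in which each node has exactly the speed of the edge to its leader. Write $\hat y=(y-(10+2\gamma)t)/\gamma$, and define $\hat z$ likewise. Then:

- $x$ has slope $10$, $-10$ or $0$ according as $\hat y$, $\hat z$ or $0$ is the largest of the three;
- $\hat y$ has slope $-2$ if $x>0$, and $2$ if $x<0$;
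- $\hat z$ has slope $1-G$ if $x>t$, and $1$ if $x<t$.

Start at $t=4000$ on the lines

$$x=10(\xi_2-\xi_1),\qquad\hat y=2(\xi_2-t),\qquad\hat z=t-\xi_3, \tag{8}$$

with $\xi$ near $\xi^*=(499,796,10201)$. Up to $t=400000$ the leaders change at seven events. The last two columns refer to $\xi=\xi^*$, with fractions rounded. They show that no other event intervenes.

| Event | Time | $t$ | $(x,\hat y,\hat z)$ |
|---|---|---|---|
| $\hat z=0$ | $\xi_3$ | 10201 | $(2970,-18810,0)$ |
| $x=0$ | $\xi_3+\xi_2-\xi_1$ | 10498 | $(0,-19404,297)$ |
| $\hat y=\hat z$ | $3\xi_3+2\xi_2-4\xi_1$ | 30199 | $(-197010,19998,19998)$ |
| $x=0$ | $\xi_1'\equiv5\xi_3+3\xi_2-7\xi_1$ | 49900 | $(0,59400,39699)$ |
| $x=t$ | $10\xi_1'/9$ | 55444.4 | $(55444.4,48311.1,45243.4)$ |
| $\hat y=0$ | $\xi_2'\equiv8\xi_3+5\xi_2-12\xi_1$ | 79600 | $(297000,0,-31590.9)$ |
| $x=t$ | $10(\xi_2'-\xi_1')$ | 297000 | $(297000,-434800,-723100)$ |

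Afterwards the nodes are again on lines (8), with parameter $\xi'=M\xi$, where

$$\xi_3'=\xi_3+G\big(10(\xi_2'-\xi_1')-10\xi_1'/9\big).$$

The choice of $G$ gives $M\xi^*=100\xi^*$. Moreover, $\det M=1$ and $\operatorname{tr}M=220G/9-1=101.19\ldots$. The other two eigenvalues therefore have product $0.01$ and sum $1.19\ldots$, and both lie in $(0,2)$.

From now on we divide the ideal times, positions and $\xi^*$ by 4000, so that one cycle is $[1,100]$. A *signal* is a continuous function $X$ on $(0,\infty)$ with $X(100t)=100X(t)$ that consists of finitely many affine pieces on $[1,100]$, with rational breakpoints and coefficients. The ideal motion from $\xi^*$ defines signals for $x,y,z$. A node *follows* $X$ at scale $S$ if

$$p_v(t)=S\,X(t/S)+O(2^\nu)\qquad\text{for }T\le t\le100^{\nu+1}S,\quad\nu=0,1,\ldots.$$

A node meant to follow $X$ always receives the initial slope $X(1)$.

**Theorem 1** *Suppose the three references stay within $O(1)$ of their lines, and all neighbors of $x,y,z$ not listed above are remote. Then $x,y,z$ follow their signals at a common scale $S=T+O(1)$.*

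**Proof.** The seven events are transversal crossings at distinct times. Hence they occur in the same order, with uniform margins, for all $\xi$ in a small compact neighborhood $U$ of $\xi^*$.

Let $T_\nu=100^\nu T$, and let $\xi^\nu$ be the parameter of the lines (8) through the actual positions at time $T_\nu$. Suppose $\xi^\nu/T_\nu\in U$, and compare the orbit with the ideal motion from $\xi^\nu$. Cut the cycle at the midpoints between events. In each piece only one node changes its leader.

As long as all errors are below a small multiple of $T_\nu$, each of the other two nodes has a leader with margin proportional to $T_\nu$. By Lemma 1 their errors stay $O(1)$. The inputs of the remaining node are among these two nodes and the references, so Lemma 1 keeps its error $O(1)$ as well. For large $T$ the proviso therefore never fails, and

$$\xi^{\nu+1}=M\xi^\nu+O(1),\qquad\xi^0=T\xi^*+O(1).$$

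Expanding in eigenvectors gives $\xi^\nu/T_\nu=\xi^*+O(1/T)$, so the induction continues. It also gives $\xi^\nu=100^\nu S\xi^*+O(2^\nu)$ for some $S=T+O(1)$. Over one cycle the ideal motion is Lipschitz in its parameter, and the result follows. □

Next we obtain other signals from the clock. A *dial* is a finite family of signals in which each member is the unique maximum on exactly one open interval per cycle, and the closures of these intervals cover $(0,\infty)$. The endpoints are its *switching points*. The signals of $y$, $z$ and the reference of $x$ form a dial $\mathcal D_0$. One of its intervals is $(796/4000,\,10201/4000)$, which contains $[1/2,5/2]$.

**Theorem 2**

1. *Let the inputs of $v$ follow a dial at scale $S$, and let its other neighbors be remote. Let $X$ be a signal whose breakpoints are switching points of the dial. Give the edge to each input the slope that $X$ has where this input leads. Then $v$ follows $X$ for as long as these assumptions hold.*
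2. *Let $(\tau_0,\tau_1)$ be an interval of a dial with at least three members, and let $F\subset(\tau_0,\tau_1)$ be a finite set of at least two rationals. There is a dial with $|F|+1$ members, whose breakpoints are switching points of the old dial, and whose switching points in $[\tau_0,\tau_1]$ are exactly the points of $F$.*

**Proof.** Outside its own interval, the gap between a member of a dial and the maximum is piecewise affine and can vanish only at switching points. It is thus at least a constant times the distance to these points. By Lemma 1, cycle $\nu$ adds $O(2^\nu)$ to the error of $v$. Summing over cycles proves part 1.

For part 2, let $F=\{f_1<\cdots<f_{N-1}\}$, and let $\tau_2<100\tau_0$ be the next old switching point after $\tau_1$. On $[\tau_0,\tau_1]$ put $X_1=0$ and $X_{i+1}=X_i+t-f_i$. At $\tau_2$ put $X_N=1$, $X_1=0$ and all other members equal to $-1$. Interpolate affinely on $[\tau_1,\tau_2]$ and $[\tau_2,100\tau_0]$. On the first of these intervals $X_N$ leads. On the second, the lead passes once from $X_N$ to $X_1$, and all other members stay below $X_1$. □

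## 4 Simulating a Counter Machine by the Reduced Update

We store numbers in nodes called *registers*. Both sides contain registers, and any two on opposite sides are joined by an edge of speed 0. For a register $R$, let $\bar R$ be the largest value of a register on the opposite side. The network will execute *instructions*

$$R\leftarrow R+\beta(\phi-\bar R)_+,\qquad\beta,\phi\in\mathbb Q. \tag{9}$$

We first show that these suffice.

**Theorem 3** *Let $\Phi$ be built from rational affine maps and $(\cdot)_+$, with registers other than $R$ as arguments. With finitely many scratch registers, and on any prescribed bounded set of values, a finite list of instructions (9) performs $R\leftarrow R+\Phi+O(\eta)$ and restores all other registers exactly. Here $\eta$ is the largest initial absolute value of a scratch register.*

**Proof.** Two instructions with opposite $\beta$ and different large $\phi$ add any rational constant to a register. Let $R'$ be opposite to $R$. Add a large constant to $R'$, apply (9) with a correspondingly shifted $\phi$, and subtract the constant. This adds $\beta(\phi-R')_+$ to $R$. Taking $\phi$ large and correcting by a constant adds any rational multiple of $R'$. The identity $(R')_+=R'+(-R')_+$ then lets us add multiples of $(R')_+$.

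Evaluate $\Phi$ step by step into scratch registers, copying values to the other side when necessary. Add the result to $R$. Then undo the evaluation in reverse order with opposite signs. The result is Lipschitz in the initial scratch values, and it is exact when they are zero. □

For each counter we use registers $u_l,u_l',b_l$, where $u_l\approx2^{-c_l}$. For each 0/1 vector $\chi$ define

$$k_l(\chi)=100\cdot2^{-D_l(\chi)},\qquad\Theta_\chi=1000\sum_l\big(|b_l-\chi_l|-\tfrac14\big)_+,$$

$$\psi_\chi(u)=(u-\Theta_\chi)_+-(-u-\Theta_\chi)_+.$$

If $|u|\le500$ and each $b_l$ is within $1/4$ of $\chi_l$, then $\psi_\chi(u)=u$, while $\psi_{\chi'}(u)=0$ for $\chi'\ne\chi$.

**Algorithm 2** One step of the machine (each line is done for all $l$)

1. $b_l\leftarrow b_l+6(u_l-2/3)_+-6(u_l-5/6)_+$.
2. $u_l'\leftarrow u_l'+\sum_\chi k_l(\chi)\psi_\chi(u_l)$.
3. $u_l\leftarrow u_l-\sum_\chi\psi_\chi(u_l')/k_l(\chi)$.
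4. $u_l\leftarrow u_l+u_l'$, and then $u_l'\leftarrow u_l'-u_l$.

Suppose that

$$|2^{c_l}u_l-1|\le1/10,\qquad|b_l|\le1/5,\qquad|u_l'|\le1. \tag{10}$$

With $\chi=\chi(c)$ and $k_l=k_l(\chi)$, direct substitution shows that Algorithm 2 performs

$$(u_l,u_l',b_l)\mapsto\big(k_lu_l+(1-1/k_l)u_l',\ \ u_l'/k_l,\ \ b_l+\chi_l\big). \tag{11}$$

Use Theorem 3 to translate Algorithm 2 into instructions (9), valid for initial values in $[-2,2]$. Choose an integer $K$ such that all thresholds $\phi$ and all intermediate values have absolute value at most $K-2$.

We now assemble the network from the bottom up.

*The bottom layer.* Choose disjoint rational windows in $(1,2)$, one for each instruction in order, followed by a last window. This layer contains the following nodes.

- The registers. Their initial slopes are $2^{-c_l^0}$ for $u_l$, and 0 otherwise. We place $b\equiv b_1$ in $J$.
- One *pulse* for each instruction (9), joined to $R$ with speed $\beta N/2$. Its signal is $-Kt$, except that in its window it is $\max(-Kt,\ \phi-N|t-t_c|)$. Here $t_c$ is the center of the window, and the integer $N$ is large enough for the tent to fit. The pulse exceeds a level $\bar R>-K$ for a time $2(\phi-\bar R)_+/N$, so its ideal effect is exactly (9).
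- A *shutter* in $J$. Its signal is $Kt$, except in the last window. There it descends to $1/2$, stays at $1/2$ for an interval, and returns.
- A node $a\in I$ with $\pi_a=-K$. It is joined to the shutter with speed $-K$, and to $b$ by the *trigger edge*, whose speed is a large parameter.

*The upper layers.* Let $F\subset(1,2)$ be the set of breakpoints of the pulses and the shutter. Apply Theorem 2 to $\mathcal D_0$ with the sets $F$ and $\{1/2,5/2\}$. This gives dials $\mathcal D_1$ and $\mathcal D_1'$, carried by nodes in $I$. Apply it to $\mathcal D_1'$ with $F$ to obtain a dial $\mathcal D_2$, carried by nodes in $J$. Each pulse, and the shutter, takes as inputs whichever of $\mathcal D_1,\mathcal D_2$ is on the opposite side. The layers above the bottom are, in order,

$$\mathcal D_2;\qquad\mathcal D_1\cup\mathcal D_1';\qquad\text{the clock and its references.}$$

Adding a common multiple of $t$ to all signals of a layer changes no switching point. It adds a constant to the speeds of the edges from that layer to its inputs, and changes no speed at a lower node. We raise the layers in turn until their signals exceed $(\mu+4)t$. Here $\mu$ is an upper bound on all initial slopes and non-trigger speeds at lower nodes. Let $\mu_0\ge K$ be this bound for the bottom layer, and put $\ell=\mu_0+2$.

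*The top and the leaves.* Add two *top edges* $(i_1,j_1)$ and $(i_2,j_2)$ on four new nodes. Their speeds and initial slopes are $\mu+4$, where $\mu$ now covers all previous nodes and the slopes of the reference lines. Join each reference to $i_1$ or $j_1$, with the slope of its line as the speed. Attach to every $j\in J$ a new leaf, whose speed and initial slope are at least 2 below all others.

*The final shift.* Subtracting a constant from all speeds and initial slopes subtracts that constant times $t$ from every orbit. We do this, and shift $\ell$ too, so that the top speed is $-10\sigma$ and all speeds and slopes are at least $-11\sigma+1$. Here $\sigma\ge2$ is a large integer. Let $s$ be the trigger speed after the shift.

All non-trigger speeds are now negative rationals, and only the initial slopes of the $u_l$ depend on $c^0$. Define the *alarm time* $t_0$ as the first $t$ with $\max(p_a(t),p_b(t))>\ell t$. Put $t_1=t_0+\lfloor3\sigma t_0/s\rfloor$. Both times are infinite if there is no alarm.

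**Theorem 4** *There is $s_0$ such that, for every $s\ge s_0$ and $\rho>1$, there is $C$ for which every orbit with $T\ge C\,2^{\|c^0\|_\infty}$ has the following properties.*

1. *All nodes satisfy $p_v(t)\ge-11\sigma t$. The four top nodes satisfy $|p_v(t)+10\sigma t|\le3$. All other nodes satisfy $p_v(t)\le-(10\sigma+1)t$, where for $a$ and $b$ this is asserted only for $t\le t_0$.*
2. *$t_0<\infty$ if and only if the machine halts from $c^0$.*
3. *If $t_0<\infty$, then $p_a(t),p_b(t)\le-6\sigma t$ for $t\le t_1$, and $p_a(t_1),p_b(t_1)\ge-(10\sigma-1)t_1$.*

**Proof.** The lower bound in part 1 follows from (7). So does the upper bound for nodes other than $a$, $b$ and the top nodes. For $a$ and $b$ it follows from $\ell\le-10\sigma-2$ and the bounded size of a step. Inductively, every neighbor of a top node other than its partner is remote. Such neighbors alter its position by at most $\sum_{t\ge T}O(\rho^{-t})\le1$. This proves part 1.

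Now go down through the layers. By (7) and the choice of levels, lower neighbors are remote at each stage. Thus the references stay within $O(1)$ of their lines. Theorems 1 and 2 show that the clock and the dials follow their signals at one scale $S$. The pulses and the shutter follow theirs until the alarm.

For part 2 we use the coordinates before the final shift. In cycle $\nu$ we measure positions and time in units of $S_\nu=100^\nu S$. An error $O(2^\nu)$ then has size $O(\eta_\nu)$, where $\eta_\nu=50^{-\nu}/T$.

Suppose the machine has not halted before step $\nu$. We claim that at the start of cycle $\nu$:

- (10) holds with $c=c^\nu$;
- the $u_l'$ and the scratch registers are $O(\eta_\nu)$;
- $a$ has followed $-Kt$, and there has been no alarm.

This is true for $\nu=0$. Consider cycle $\nu$ under the proviso that all registers lie in $[-K+1,K-1]$ and $a$ lies below $-K+1/2$. There is then no alarm. Resting pulses, leaves and $a$ are below the registers by a fixed margin, so by Lemma 1 a register moves by only $O(\eta_\nu)$ while none of its pulses is active. In the window of an instruction, $\bar R$ is therefore constant up to $O(\eta_\nu)$. Apply Lemma 1 with the times at which the tent crosses that level, or with $t_c$ if it does not cross. It shows that (9) is executed with error $O(\eta_\nu)$.

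Instructions are Lipschitz, so the whole list is executed with error $O(\eta_\nu)$. Meanwhile the shutter leads $a$ by a fixed margin. Hence the proviso holds up to the last window, and the registers have undergone (11) up to $O(\eta_\nu)$.

*Case 1: $c_1^\nu\ne0$.* Then $b\le1/4$, so the shutter continues to lead $a$. The proviso holds for the rest of the cycle. Passing to the next unit divides all values by 100. A scratch value $R$ thus obeys $|R^{\nu+1}|\le|R^\nu|/100+O(\eta_\nu)$, which keeps it $O(\eta_\nu)$ with a uniform constant. By (11) the same then holds for $u_l'$. Also $|b_l|\le1/5$ again, and

$$u_l^{\nu+1}=2^{-D_l(\chi(c^\nu))}u_l^\nu+O(\eta_\nu).$$

Since $c_l^\nu\le c_l^0+\nu$, the total change of $2^{c_l^\nu}u_l^\nu$ over all cycles is at most

$$\sum_\nu O\big(2^{c_l^0+\nu}\eta_\nu\big)=O\big(2^{\|c^0\|_\infty}/T\big).$$

Its initial distance from 1 has the same bound. For large $C$, (10) persists and the claim holds at $\nu+1$.

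*Case 2: $c_1^\nu=0$.* Then $b\ge3/4$ at the start of the last window. Suppose there is no alarm in this window. All pulses then rest. Apart from edges to pulses and leaves, every edge at a register has non-negative speed. The weight of pulses and leaves in (6) is exponentially small in $S_\nu$, so no register falls by more than $O(\eta_\nu)$.

While the shutter is at $1/2$, the leader of $a$ is therefore $b$, by a fixed margin. So $a$ rises at speed at least $s-2$ for a fixed length of time, starting above $-2K-1$. If $s_0$ is large in terms of $K$, $\ell$ and this length, $a$ passes $\ell t$. This contradiction proves part 2.

For part 3 we return to the shifted coordinates and the original units. Let $v\in\{a,b\}$ exceed $\ell t_0$ at time $t_0$, and let $v'$ be the other node. On $[t_0,t_1]$, every neighbor of $a$ or $b$ outside $\{a,b\}$ is below $(\ell-1)t_0$ by (7), whereas

$$p_v(t)\ge\ell t_0-33\sigma^2t_0/s-1\ge(\ell-\tfrac12)t_0.$$

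Thus $v'$ rises by at least $s-2$ per step. It passes $\ell t_0$ within $\sigma t_0/(s-2)+1$ steps, and from then on $v$ rises at this rate too. For large $s_0$ and $T$, we have $t_1\le1.1t_0$, and each node gains at least $1.9\sigma t_0$ in the remaining steps. Both therefore end above

$$-11\sigma t_1+1.9\sigma t_0\ge-(10\sigma-1)t_1.$$

Finally, neither gains more than $3\sigma t_0+1$ on $[t_0,t_1]$. Both stay below $-7\sigma t_0\le-6\sigma t$. □

## 5 From the Reduced Update to NMF

We now construct $V$, with $r=|J|+1$. Write $W=[\tilde W,\,w]$ and $H^T=[\tilde H^T,\,h]$, so that $WH=\tilde W\tilde H+wh^T$. The first $r-1$ components will hold the network in place, and the last will run (6).

Let $B$ be the $I\times J$ adjacency matrix of the network, and $E$ the all-ones matrix of the same size. Let $e_i$ denote unit vectors, and put $\hat w=e_{i_1}+e_{i_2}$ and $\hat h=e_{j_1}+e_{j_2}$. We pad vectors with zeros when needed.

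The matrix $\Gamma=B^T(E-B)$ has zero diagonal. Its other entries are positive because every $j\in J$ has a leaf. Hence $\Gamma\hat h>0$. Since $i_1$ and $i_2$ have no common neighbor, $\hat w^T(E-B)>0$. Fix a symmetric, entrywise positive, rational matrix $P$ so close to the identity that

$$P^{-1}\Gamma\hat h>0,\qquad\hat w^T(E-B)P^{-1}>0. \tag{12}$$

We choose four rational parameters in the following order, each depending on the previous ones:

1. a small $\kappa>0$, and we put $L=\kappa^{-2}$;
2. a small $\alpha\in(0,\kappa]$;
3. a base $\rho>1$ close to 1;
4. a large integer $T$.

Only $T$ depends on $c^0$. Set $s=\log_\rho(1+\alpha)$, which tends to infinity as $\rho\to1$. Let $A_{ij}=\rho^{s_{ij}}$ on edges and $A_{ij}=0$ elsewhere. Taking $\rho$ to be a suitable power of a rational number makes $A$ rational. As $\rho\to1$, we have $A\to B+\alpha e_ae_b^T$.

With $Z=\alpha(E-B)+A-B$, define

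$$\tilde W^*=\begin{bmatrix}B\\LP\end{bmatrix},\qquad\tilde H^*=\begin{bmatrix}\mathrm{Id}&LP\end{bmatrix},\qquad Y^*=\tilde W^*\tilde H^*=\begin{bmatrix}B&LBP\\LP&L^2P^2\end{bmatrix},$$

$$Q=\begin{bmatrix}B-A&ZP^{-1}/L\\P^{-1}B^TZ/L&-P^{-1}B^TZP^{-1}/L^2\end{bmatrix},\qquad V=Y^*-Q. \tag{13}$$

The upper left block of $V$ is $A$. We call the rows outside $I$ and the columns outside $J$ *auxiliary*. For $\rho$ close to 1,

$$Q=-\alpha e_ae_b^T+O(\alpha/L),\qquad f^*\equiv\tfrac12\|Q\|_F^2=\big(\tfrac12+O(1/L)\big)\alpha^2, \tag{14}$$

with constants depending only on $B$ and $P$. For small $\alpha$, it follows that $V$ is non-negative, has the same support as $Y^*$, and satisfies $V\le\frac32Y^*$.

Multiplying out (13) gives the gradients of the rank $r-1$ problem at $(\tilde W^*,\tilde H^*)$:

$$Q(\tilde H^*)^T=\begin{bmatrix}\alpha(E-B)\\0\end{bmatrix},\qquad(\tilde W^*)^TQ=\begin{bmatrix}\alpha\Gamma&0\end{bmatrix}. \tag{15}$$

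They vanish at the positive entries and are positive at the zero entries. Together with $w=0$ and $h=0$, this is therefore a stationary point of (1). It is not a local minimum, because $w=\tau e_a$ and $h=\tau e_b$ give the value $f^*-\alpha\tau^2+\tau^4/2$.

In the analysis we rescale $(\tilde W,\tilde H)$ before each iteration so that the left block of $\tilde H$ has unit diagonal. This affects neither $WH$ nor $w,h$. Put $g=f(\tilde W,\tilde H)-f^*$. The next theorem is a perturbed form of local stability, in the spirit of Badeau et al. (2010).

**Theorem 5** *There are a neighborhood $\mathcal N$ of $(\tilde W^*,\tilde H^*)$ and constants $\lambda<1$, $C$ and $\eta_0>0$, independent of $\rho$ near 1, with the following property. Suppose $(\tilde W,\tilde H)\in\mathcal N$, $g\le\eta_0$ and $\eta\equiv\|w\|\|h\|\le\eta_0$. Then in one iteration of Algorithm 1:*

1. *$\|WH-Y^*\|_F\le C(\sqrt g+\eta)$ at the start of both half-steps;*
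2. *no entry of $w$ or $h$ more than doubles;*
3. *the new $(\tilde W,\tilde H)$ lies in $\mathcal N$, and $g^{\rm new}\le\lambda g+C\eta$.*

**Proof.** Split the deviation from $(\tilde W^*,\tilde H^*)$ into its part $X_+$ on the positive entries and its part $X_0\ge0$ on the zero entries. In a direction $X_+=(X_W,X_H)$, the second-order term of $f$ is

$$\tfrac12\|X_W\tilde H^*+\tilde W^*X_H\|_F^2+\langle Q,X_WX_H\rangle.$$

By the normalization, the left block of $X_H$ is zero. If the first term vanishes, its left block gives $X_W=0$. Then $X_H=0$, since $\tilde W^*$ has full column rank. The form is therefore positive definite for small $\alpha$.

Use (15) and Taylor's formula. Near the point, and up to positive constant factors,

$$g\asymp\|X_+\|^2+\|X_0\|_1\lesssim\sum_xx\,(\partial f/\partial x)^2. \tag{16}$$

For the last inequality, the derivatives at the zero entries are bounded below. Those at the free positive entries have norm at least a constant times $\|X_+\|$, minus $O(\|X_0\|)$.

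First omit the last component. All denominators are positive at $(\tilde W^*,\tilde H^*)$, so they are bounded above and below nearby. By (5), each half-step decreases $g$ by at least a constant times its part of the sum in (16). The squared change of $\tilde H$ is at most a constant times the first decrease. Hence the same is true of the squared change of the gradient in $\tilde W$. The two decreases together thus bound the whole sum in (16) at the old point, and $g^{\rm new}\le\lambda g$.

The last component leaves the numerators for $\tilde W,\tilde H$ unchanged, and adds $O(\|w\|\|h\|)$ to the denominators. Its own ratios are at most $\max_{ij}V_{ij}/(WH)_{ij}$, which is at most 2 near $Y^*$. So it changes the result of each half-step by $O(\eta)$. All three assertions follow for small $\eta_0$. □

We also need the auxiliary entries of $w$ and $h$ to die quickly. As $\rho\to1$, the auxiliary parts of $Q\hat h$ and $\hat w^TQ$ tend to $\alpha/L$ times the positive vectors in (12). By continuity, there is a rational $\theta\in(0,1)$, independent of $\rho$ near 1, such that

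$$(Vh)_i\le\theta\,(WHh)_i,\qquad(w^TV)_j\le\theta\,(w^TWH)_j \tag{17}$$

for all auxiliary $i$ and $j$. The first inequality holds whenever $WH$ is near $Y^*$ and $h/h_{j_1}$ is near $\hat h$. The second holds whenever $WH$ is near $Y^*$ and $w/w_{i_1}$ is near $\hat w$. We take $\rho$ so close to 1 that $s\ge s_0$ and

$$\lambda<\rho^{-12\sigma},\qquad\theta^{1/2}\le\rho^{-12\sigma},\qquad2^{3\sigma/s}\,\theta\le\theta^{(1+3\sigma/s)/2}. \tag{18}$$

Let $T=C_0\,2^{\|c^0\|_\infty}$, where $C_0$ is a large integer that makes every $T\pi_v$ an integer. Let $\mathcal B(c^0)$ be the set of positive starting points such that:

- every entry of $(\tilde W,\tilde H)$ differs from that of $(\tilde W^*,\tilde H^*)$ by less than $\rho^{-12\sigma T}$;
- the entry of $w$ or $h$ at each node $v$ lies in $(\rho^{T\pi_v-1},\rho^{T\pi_v+1})$;
- the auxiliary entries of $w$ and $h$ are less than $\theta^T$.

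This is a nonempty open box with rational endpoints. We label iteration $k$ by the time $t=T+k-1$.

**Theorem 6** *Start Algorithm 1 in $\mathcal B(c^0)$.*

1. *If the machine does not halt, the iterates converge to a rescaling of the stationary point above.*
2. *If it halts, some iterate satisfies $w_ah_b\le\rho^{-12\sigma T}$ and*
$$\omega\equiv\max\Big(\max_{i\ne a}\frac{w_i}{w_a},\ \max_{j\ne b}\frac{h_j}{h_b}\Big)\le\rho^{3-T}.$$

**Proof.** Put $p_i=\log_\rho w_i$ for $i\in I$ and $p_j=\log_\rho h_j$ for $j\in J$, and define $t_0,t_1$ from these positions. We show by induction that, for $t\le t_1$,

$$-11\sigma t\le p_v(t)\le-6\sigma t\ \text{ for all }v,\qquad\text{auxiliary entries}\le\theta^{t/2}. \tag{19}$$

This holds at time $T$. Assume it up to time $t$. Theorem 5 and (18) give $g=O(\rho^{-12\sigma t})$, and $WH=Y^*+O(\rho^{-6\sigma t})$ at both half-steps. For $j\in J$ we obtain

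$$(w^TV)_j=\sum_{i\in I}A_{ij}w_i+O(\rho^{-12\sigma t}),\qquad(w^TWH)_j=\sum_{i\in I}B_{ij}w_i+O(\rho^{-12\sigma t}).$$

Both sums are at least a constant times $\rho^{-11\sigma t}$. Hence (6) holds for $j$ with $\zeta_j(t)=O(\rho^{-\sigma t})$. The same argument then applies to $i\in I$.

For large $T$ these errors sum to at most 1. The positions up to time $t+1$ thus begin an orbit, which we may continue with $\zeta=0$. Theorem 4 gives the first half of (19) at time $t+1$, provided $t+1\le t_1$.

Up to time $t_0$, part 1 of Theorem 4 shows that the two top entries of $w$ have ratio within $\rho^{\pm6}$, and that its other entries are negligible beside them. The same is true of $h$. So (17) applies, and auxiliary entries are at most $\theta^t$ for $t\le t_0$. After that they at most double in each step. By (18), they stay below $\theta^{t_0}2^{t_1-t_0}\le\theta^{t_1/2}$ until $t_1$. This completes the induction.

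By part 2 of Theorem 4, $t_0$ is finite exactly when the machine halts. If it does not halt, (19) holds forever, so $w$, $h$ and $g$ tend to zero geometrically. The rescaling factors are $1+O(\sqrt g+\eta)$, so their products converge to positive limits. This proves part 1. If the machine halts, part 2 follows at time $t_1$ from Theorem 4, (18) and (19). □

By (14), almost all of the residual lies in the entry $(a,b)$. We show that after the alarm the last component removes it.

**Theorem 7** *Suppose an iterate has $f\le f^*+\kappa\alpha^2$, $w_ah_b\le\kappa\alpha$ and $\omega\le\alpha/L^3$. Then a later iterate has $f\le C\kappa f^*$, where $C$ depends only on $B$ and $P$.*

**Proof.** All constants in this proof depend only on $B$ and $P$. Put $u=w_ah_b$ and $Y=\tilde W\tilde H$. Consider a half-step that begins with $u\le(1-\kappa)\alpha$ and $\omega\le\alpha/L^3$. Since $f$ is monotone,

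$$\|Y-Y^*\|_F\le\|wh^T\|_F+\|WH-V\|_F+\|Q\|_F=O(\alpha).$$

The rank of $Y$ is at most $|J|$, and its block $Y_{22}$ is invertible because $Y_{22}/L^2$ is close to $P^2$. Therefore

$$Y_{11}=(Y_{12}/L)\,(Y_{22}/L^2)^{-1}\,(Y_{21}/L)=B+O(\alpha/L).$$

The entries in the other three blocks of $Y^*$ are at least a constant times $L$. With (14) and $1/L=\kappa^2$, we get

$$Y_{ab}=1+O(\kappa^2\alpha),\qquad V_{ij}\le\big(1+O(\kappa^2\alpha)\big)Y_{ij}\quad\text{for }(i,j)\ne(a,b).$$

Suppose $H$ is being updated; the other case is symmetric. Each $h_j$ with $j\ne b$ has ratio at most $1+O(\kappa^2\alpha)$. Entries of $V$ and $WH$ are $O(L^2)$, so the bound on $\omega$ shows that the ratio of $h_b$ is

$$q=\frac{1+\alpha+O(\kappa^2\alpha)}{1+u+O(\kappa^2\alpha)}=1+(\alpha-u)(1+O(\kappa))\ge1+\frac{\kappa\alpha}2. \tag{20}$$

For small $\kappa$, it follows that $\omega$ does not increase. So $u$ grows geometrically until it exceeds $(1-\kappa)\alpha$.

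Write the change of $H$ as $X'+X''$, where $X''$ contains only the change of $h_b$. In (3), use $\frac12\|WX\|_F^2\le\|WX'\|_F^2+\|WX''\|_F^2$, and apply (4) to $X'$. The denominator of $h_b$ is $(w^TY)_b+\|w\|^2h_b$. Hence $f$ decreases by at least

$$h_b(w^TY)_b(q-1)^2\ge uY_{ab}(q-1)^2\ge(1-O(\kappa))\,(\alpha-u)\,(u^{\rm new}-u).$$

The last step uses $u^{\rm new}=qu$ and (20). Since $\alpha-u$ decreases in $u$, the total decrease is at least

$$(1-O(\kappa))\int_{\kappa\alpha}^{(1-\kappa)\alpha}(\alpha-u)\,du=\big(\tfrac12-O(\kappa)\big)\alpha^2.$$

By (14), what remains of $f$ is $O(\kappa)\alpha^2=O(\kappa)f^*$. □

We can now state the main result.

**Theorem 8** *For every $\epsilon\in(0,1)$ there are a non-negative integer matrix $V$ without zero rows or columns, a rank $r<\min(n,m)$ and a rational $f^*>0$ with the following property. From each input $c^0$ of the counter machine one can compute a nonempty open box of starting points, with rational endpoints and all entries in $(0,1)$, such that for every start in the box:*

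1. *if the machine does not halt, Algorithm 1 converges to a stationary point with value $f^*$;*
2. *if the machine halts, then $\lim_kf(W^k,H^k)\le\epsilon f^*$.*

*In particular, for this fixed $V$ and $r$, no algorithm distinguishes the two outcomes from a positive rational starting point.*

**Proof.** Choose $\kappa$ so that $C\kappa\le\epsilon$ in Theorem 7. For large $C_0$, every point of $\mathcal B(c^0)$ has $f\le f^*+\kappa\alpha^2$, and the iterate in part 2 of Theorem 6 satisfies the assumptions of Theorem 7. This proves both assertions for the rational matrix (13). It has $|I|+|J|$ rows and $2|J|$ columns, so $r<\min(n,m)$. By the second property in Section 2, we can scale $V$ to an integer matrix and scale the boxes into the unit cube. This multiplies $f^*$ and all limiting values by the same constant. □

Because the boxes are open, the result extends to random starting points.

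**Theorem 9** *Let $V,r,f^*$ be as in Theorem 8, with $\epsilon$ rational.*

1. *No computable function assigns to each positive rational start an index $k$ with*
$$f(W^k,H^k)-\lim_{k'}f(W^{k'},H^{k'})<(1-\epsilon)f^*. \tag{21}$$
2. *Let the entries of $W^1,H^1$ be independent and uniform on $(0,1)$. Put $F_k=\mathbb E\,f(W^k,H^k)$ and $F_\infty=\lim_kF_k$. No computable function $k(j)$ satisfies $F_{k(j)}-F_\infty\le1/j$ for all $j\ge1$. Moreover, $F_\infty$ is not a computable real number.*

**Proof.** Take a start in the box of $c^0$. If the machine does not halt, then $f(W^k,H^k)\ge f^*$ for all $k$. If it halts, then (21) implies $f(W^k,H^k)<f^*$. For a rational start this comparison can be made exactly, which proves part 1.

Suppose a computable $k(j)$ exists, and let $v>0$ be the rational volume of the box. We can then compute $k$ with $F_k-F_\infty<(1-\epsilon)f^*v$. By dominated convergence, $F_k-F_\infty$ is the expectation of the non-negative left side of (21). Hence (21) holds somewhere in the box.

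The machine therefore halts if and only if $f(W^k,H^k)<f^*$ for some start in the box. For fixed $k$, this value is a rational function of the start with rational coefficients. The condition is thus a sentence in the first-order theory of the real field, which is decidable (Tarski, 1951). This is a contradiction.

Finally, $F_k$ can be computed to any accuracy, uniformly in $k$. Its integrand is bounded by the maximum of $f$ on the unit cube, and is a rational function with positive denominator on every closed cube inside the open one. If $F_\infty$ were computable, a search would yield a computable $k(j)$. □

For example, on this one matrix the bound $F_k-F_\infty\le C/\log\log k$ fails for infinitely many $k$, whatever the constant $C$.

## 6 Discussion and Conclusions

The computation above takes place in ratios whose numerators and denominators both tend to zero. This is the situation that Lin (2007) removed by adding a constant $\delta>0$ to the denominator of the step size, and our construction does not apply to his modified update. It also does not cover the Kullback–Leibler objective. Whether the limits of those algorithms are computable is left open.

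The theorems concern exact arithmetic. The matrix $V$ is large and specially designed, and the boxes are very small. We make no claim about generic data. Asymptotic rates whose constants depend uncomputably on the start are not excluded.

This paper has two main contributions:

1. On a fixed matrix, it is undecidable whether the Lee–Seung algorithm stays on a plateau forever or eventually removes all but an $\epsilon$ fraction of the error. Hence no convergence theory for this algorithm can give a computable general bound on the distance to the limiting value, even on average over uniform random starts.
2. A vanishing rank-one component can sustain an unbounded computation while the objective decreases at every step, and it does so from open sets of positive starting points.

## A A Technical Lemma

**Lemma 1** *Consider a node $v$ of an orbit on an interval of integer times. For each $t$, let $s(t)$ be the speed of some edge at $v$. Let $\mathcal T$ be a nonempty finite set of reals, $\delta>0$ and $\Omega\ge1$. Suppose that in the update at time $t$, every neighbor $v'$ with $s_{vv'}\ne s(t)$ lies at least $\delta\operatorname{dist}(t,\mathcal T)-\Omega$ below the leader. Then*

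$$\sum_t|p_v(t+1)-p_v(t)-s(t)|\le C\,\Omega,$$

*where $C$ depends only on the network, $\rho$, $\delta$ and $|\mathcal T|$.*

**Proof.** The fraction in (6) is a weighted average of the numbers $\rho^{s_{vv'}}$. The total weight of the terms with $s_{vv'}\ne s(t)$ is at most

$$\deg(v)\,\min\big(1,\ \rho^{\,\Omega-\delta\operatorname{dist}(t,\mathcal T)}\big).$$

The logarithm is Lipschitz on the range of these averages. It therefore differs from $s(t)$ by at most a constant times this weight. There are $O(\Omega)$ integers within distance $\Omega/\delta$ of $\mathcal T$. The remaining integers contribute at most $2|\mathcal T|$ geometric series with ratio $\rho^{-\delta}$. The errors $\zeta_v$ contribute at most 1. □

Remote neighbors meet the assumption once $\delta\le1$ and $\mathcal T$ contains the start of the interval. In our applications $s(t)$ is a step function with a bounded number of jumps, so its sum and its integral differ by $O(1)$.
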